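# Dynamic Moral Hazard, Ambiguous Idleness, and Suspension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a principal can punish an agent with ambiguity that the two of them share. The setting is the continuous-time model of Dumav (2021), with common drift sets and MaxMin preferences. We assume that the marginal cost of effort is bounded away from zero and that no action lowers either end of the drift set relative to idleness. The principal's value then depends on the drift sets only through their lower envelope and the width $\delta$ of the idle agent's drift set.

Suppose the relationship is profitable and termination is worth the same as worst-case idle output. If $\delta=0$, the parties agree on the worst case and the agent is sometimes fired. If $\delta>0$, however small, no optimal contract fires him. He is suspended instead, his standing improves when output *falls*, and the parties fear opposite ends of the drift set. The principal earns strictly more than if the worst technology were known to be true. We also find a sharp threshold in $\delta$ for the agent's rent in the patient limit, and an exact criterion for suspension to raise profit when termination has a scrap value.

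## 1. Introduction

This paper studies punishment in long-term contracts when neither party knows the technology precisely. Dumav (2021) adds drift ambiguity in the sense of Chen and Epstein (2002) to the model of Sannikov (2008). He concludes that during employment both parties regard the lowest drift as the worst case. The contract is then observationally the Bayesian contract for that drift, in which an agent who performs badly enough is fired.

That analysis takes the agent's continuation value to be nondecreasing in output. A negative sensitivity seems useless, since it induces no effort. Under ambiguity, however, it changes what the agent fears. Can the principal profit from this?

She can, if output is ambiguous even when the agent does nothing. Consider suspending the agent without pay. With a single prior, the delay scales both parties' payoffs by the same expected discount factor, so it is no better than firing him by lottery. Now let the suspension end once cumulative output has fallen far enough below a trend. The agent fears that the firm will do well without him, and he expects a long wait. The principal fears that it will do badly, and in that event she soon has him back at work. The delay is long in his worst case and short in hers.

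We show that this device is optimal. Let $\delta$ be the width of the drift set at zero effort. Under Assumptions (A.1)–(A.3) below, there are four results.

First, we solve the contracting problem with no restriction on the sign of the sensitivity or on the horizon (Theorem 1). The upper envelope of the drift sets matters only through $\delta$.

Second, suppose the relationship is profitable and termination has no scrap value. Then the lower-envelope model gives the correct value if and only if $\delta=0$ (Theorem 2). For $\delta>0$ the agent is never fired. At small promised values $W$, the principal's value is exactly $CW^\alpha$, where

$$
\alpha=\frac{\sqrt{\delta^2+8r\sigma^2}-\delta}{\sqrt{\delta^2+8r\sigma^2}+\delta}. \tag{1.1}
$$

Here $r$ is the discount rate and $\sigma$ is the volatility of output. With the lower envelope fixed, her maximal profit is strictly increasing in $\delta$.

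Third, suppose the first best is better than termination. As $r\to0$, the agent's rent is of order $r\log(1/r)$ when $\delta$ is at most first-best profit, and of order $r$ when $\delta$ is larger. Theorem 3 gives the constants.

Fourth, with a positive scrap value firing returns, and Theorem 4 says exactly when suspension still raises profit.

### Related Literature

The closest paper is Dumav (2021). His agreement result, Proposition 3, is stated under assumptions that make zero effort unambiguous, and Theorem 2(a) confirms it in our setting. His comparative statics also apply it to drift sets with a constant component. There $\delta>0$, and Theorems 2 and 4 show that the reduction can fail once negative sensitivities are allowed. He assumes a smooth value function and a finite random horizon, and conjectures that both assumptions can be removed. Theorem 1 needs neither. Possamaï and Touzi (2020) give a rigorous treatment of the Bayesian case.

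Suspension is known from Bayesian models, including Zhu (2013) and Cao, Sun and Tian (2024). In Sannikov's model, Grochulski and Zhang (2023) show that it dominates termination when the principal's outside option is low and the agent's is moderate. When the agent's outside option is low, they find that suspension rebuilds his stake too slowly. Here his outside option is at its floor of zero and discount rates are equal. Suspension works only because recall depends on output.

Adrian and Westerfield (2009) study the gains from contracting on a given difference of beliefs. In Miao and Rivera (2016), only the principal faces ambiguity, and she uses the agent's sensitivity to share it. Both ideas are present in our mechanism, but our parties have identical drift sets, and the contract creates their disagreement. In related models, robustness can bring liquidation forward (Ling, Miao and Wang, 2021) or lead the contract to align the worst priors (Sung, 2022). Mastrolia and Possamaï (2018) and Hernández-Santibáñez and Mastrolia (2019) treat volatility ambiguity on a fixed horizon.

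The proofs work with the convex conjugate of the value function. This is a standard device, used in contracting by Miao and Zhang (2015) and Possamaï and Touzi (2020), among others.

## 2. A Model of Dynamic Moral Hazard with Ambiguous Idleness

The agent chooses hidden effort $a_t$ from a compact set $\mathcal A\subset\mathbb R_+$ containing $0$, at flow cost $h(a_t)$. Output follows

$$
dX_t=\mu_t\,dt+\sigma\,dB_t,\qquad \mu_t\in\Theta(a_t)=[m(a_t),M(a_t)].
$$

Both parties consider every such drift process possible, and both discount at rate $r>0$. The agent's utility $u:\mathbb R_+\to\mathbb R_+$ is continuous, increasing, strictly concave, and $C^1$ on $(0,\infty)$, with $u(0)=0$ and $u'(\infty)=0$. Write $\bar u=u(\infty)$. We assume throughout:

- **(A.1)** The functions $m,M,h$ are continuous, $0=m(0)\le m\le M$, $\bar m:=\max m>0$, and $h(0)=0<h(a)$ for $a\ne0$.
- **(A.2)** Effort does not worsen the best case: $M(a)\ge M(0)=:\delta$.
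- **(A.3)** Effort is costly at the margin: $\gamma:=\inf\{h(a)/m(a):m(a)>0\}>0$.

### 2.1. Contracting problem

A contract consists of a bounded wage process $c\ge0$, a termination time $\tau\le\infty$ from which the wage is constant, and a recommended effort process $a$. From $\tau$ on, the principal receives a known flow $L\ge0$ in place of output. We call $L$ the scrap value.

Contracts may use unambiguous public randomization. Formally, the principal chooses a filtered probability space satisfying the usual conditions, on which $X/\sigma$ is a Brownian motion under a reference measure $P^0$. All processes are progressively measurable. The Girsanov measure $P^\mu$ gives $X$ the drift $\mu$. It is defined on each finite horizon, and infinite-horizon quantities are understood as limits. The payoffs are

$$
U=\inf_\mu \mathbb E^\mu\int_0^\infty re^{-rt}\big(u(c_t)-h(a_t)\big)dt,
$$

$$
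\Pi=\inf_\mu \mathbb E^\mu\Big[\int_0^\tau re^{-rt}(\mu_t-c_t)\,dt+e^{-r\tau}(L-c_\tau)\Big],
$$

where both infima are over $\mu_t\in\Theta(a_t)$. The contract is incentive compatible if $a$ maximizes $U$.

For $W\in[0,\bar u)$, let $F(W)$ be the supremum of $\Pi$ over incentive-compatible contracts with $U=W$. Immediate termination yields $R(W)=L-u^{-1}(W)$.

### Discussion of Assumptions

Dumav's drift sets are $a+[-\kappa(a),\kappa(a)]$. Adding the constant $\kappa(0)$ to all drifts gives our normalization, with $\delta=2\kappa(0)$. Thus $\delta>0$ whenever some ambiguity concerns business conditions rather than the effect of effort. Constant $\kappa>0$ is the simplest example.

If idle output continues after the agent leaves, as in Dumav's sequential problem, then $L=0$. If it stops, as in his boundary condition for the value function, then $L=\kappa(0)=\delta/2$. The two conventions coincide when $\delta=0$, and we cover both.

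Assumptions (A.1) and (A.2) rule out sabotage. Assumption (A.3) is Sannikov's. It holds for every finite action set, but it excludes a purely quadratic cost with linear drift.

### 2.2. Incentive compatibility

For a sensitivity $y\in\mathbb R$, put

$$
H(y)=\max_{a\in\mathcal A}\Big\{\min_{\mu\in\Theta(a)}\mu y-h(a)\Big\},
$$

and let $\mathcal A^*(y)$ be the set of maximizers. For $y<\gamma$ we have $\mathcal A^*(y)=\{0\}$, and for $y<0$ we have $H(y)=\delta y$. The next result is the usual representation, stated for sensitivities of either sign.

**Proposition 1.** *For every bounded wage process there are a bounded process $W$, a process $Y$, and a martingale $N$ orthogonal to $X$, all square integrable on finite horizons, such that*

$$
dW_t=r\big(W_t-u(c_t)-H(Y_t)\big)dt+rY_t\,dX_t+dN_t. \tag{2.1}
$$

*For any such solution, $W_t\ge0$ is the agent's continuation value and $\max_aU=\mathbb E^0W_0$. Effort is incentive compatible if and only if $a_t\in\mathcal A^*(Y_t)$ almost everywhere.*

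We say that the agent is *fired* when $W$ reaches zero, which includes termination without a pension. He is *suspended* when $Y_t<0$.

## 3. Basic Properties of Optimal Contracts

Write $\rho=r\sigma^2/2$, and let $\lambda=-F'(W)$ be the marginal cost of promised utility. Let $c(\lambda)$ attain $u^*(\lambda)=\max_{c\ge0}\{\lambda u(c)-c\}$. Both $c(\lambda)$ and $u^*(\lambda)$ vanish for $\lambda\le0$. Define

$$
g=F(W)+\lambda W-u^*(\lambda),\qquad b(\lambda;y,a)=\min_{\mu\in\Theta(a)}\mu(1-\lambda y)+\lambda H(y).
$$

During employment, the principal's Bellman–Isaacs equation is $g=\sup\{b+\rho y^2F''\}$, with the supremum over $y$ and $a\in\mathcal A^*(y)$. The agent's worst-case drift minimizes $\mu y$, and the principal's minimizes $\mu(1-\lambda y)$.

To solve this equation for $F''$, define for $g\ge0$

$$
k(\lambda,g)=\sup_{y\ne0,\ a\in\mathcal A^*(y)}\frac{(b(\lambda;y,a)-g)^+}{y^2}. \tag{3.1}
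$$

Let $\Gamma=\{(y,a):y\ge\gamma,\ a\in\mathcal A^*(y)\}$. Put $\varphi\equiv0$ if $\delta=0$. If $\delta>0$, put

$$
\varphi(g)=\begin{cases}\delta^2/(4g),&0\le g\le\delta/2,\\ (\delta-g)^+,&g\ge\delta/2.\end{cases}
$$

**Lemma 1.** *We have $k=\max\{k_w,k_s\}$, where*

$$
k_w(\lambda,g)=\sup_{(y,a)\in\Gamma}\frac{(m(a)-\lambda h(a)-g)^+}{y^2},\qquad
k_s(\lambda,g)=\begin{cases}\lambda^2\varphi(g),&\lambda<0,\\0,&\lambda\ge0.\end{cases}
$$

*If $0<k<\infty$, the supremum in (3.1) is attained, and each maximizer is of one of two kinds.*

- *Work attains $k_w$. Here $a\ne0$, $y\ge\gamma$ and $\lambda y\le1$, so $m(a)$ is a worst-case drift for both parties.*
- *Suspension attains $k_s$. Here $\lambda<0$, $a=0$ and $y=\min\{2g/\delta,1\}/\lambda$.*

In suspension, $\lambda y$ is the fraction of her exposure to idle output that the principal hedges through the agent's promised value. She never hedges more than all of it.

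**Theorem 1.** *Let $L\ge0$ and $\mathcal C=\{W:F(W)>R(W)\}$.*

*(a) The function $F$ is continuous and strictly concave, $F(0)=L$, and $F$ is $C^1$ on $(0,\bar u)$. On $\mathcal C$ it is $C^2$, with*

$$
\rho F''=-k(\lambda,g)<0. \tag{3.2}
$$

*It depends on the drift sets only through $m$ and $\delta$.*

*(b) An optimal contract exists for every promised value. The value $F$ is also the supremum over contracts that depend only on output and end by a fixed date.*

*(c) In every optimal contract, $W$ has no jumps from positive values. While $W_t\in\mathcal C$, the contract is not terminated and $N$ does not move. At almost all such times, $c_t=c(\lambda)$ and $(Y_t,a_t)$ attains (3.1).*

We write $F^\delta$ when $\delta$ varies with $m$ fixed. Thus $F^0$ is the value of the Bayesian model with known drift $m(a)$. Call the relationship *profitable* if $\max F^0>L$. In that case $\mathcal C$ has a component $(0,W_{gp})$ that contains the maximizer $W^*$ of $F$. As the agent's outside option is zero, $W^*$ is his rent. If the relationship is not profitable, then $F^\delta=F^0$ for every $\delta$. These facts are proved in Lemma 3 of the appendix.

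## 4. Dismissal, Suspension, and Ambiguity

### 4.1. Disagreeing on the worst case

The next theorem is the main result.

**Theorem 2.** *Let $L=0$ and let the relationship be profitable. Consider any optimal contract with initial promise in $(0,W_{gp})$.*

*(a) If $\delta=0$, the lower envelope is a common worst case while $W_t\in(0,W_{gp})$. The agent is fired with positive probability.*

*(b) If $\delta>0$, the agent is never fired. There are $W_1\in(0,W^*)$ and $C>0$, independent of the contract, such that*

$$
F(W)=CW^\alpha\quad\text{on }[0,W_1],
$$

*with $\alpha$ as in (1.1). The promise enters $(0,W_1)$ with positive probability. There, wage and effort are zero. The agent's unique worst-case drift is $\delta$, and the principal's is $0$. On any time interval $[s,t]$ spent in $(0,W_1)$,*

$$
W_t=W_s\exp\Big\{-\frac{\delta}{(1-\alpha)\sigma^2}\Big(X_t-X_s-\frac\delta2(t-s)\Big)\Big\}. \tag{4.1}
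$$

*(c) If $0\le\delta<\delta'$, then $F^{\delta'}>F^\delta$ on $(0,W_{gp}^\delta)$. In particular, maximal profit is strictly increasing in $\delta$.*

Formula (4.1) says that $W^{1-\alpha}$ is proportional to the likelihood ratio of drift $0$ against drift $\delta$. So at low promises, suspension is a sequential test of the principal's worst case against the agent's. The agent's standing recovers as evidence accumulates that the firm does badly without him. Neither $u$ nor $h$ enters this law of motion.

Suppose that idle output has a constant drift $\mu$ and that the current promise is $W<W_1$. By (4.1) and the hitting probabilities of Brownian motion with drift, the promise returns to $W_1$ with probability

$$
\min\Big\{1,\ (W/W_1)^{(1-\alpha)(2\mu-\delta)/\delta}\Big\}.
$$

Return is certain in the principal's worst case. In the agent's worst case it has probability $(W/W_1)^{1-\alpha}<1$. Hence none of the optimal contracts in (b) ends in finite time almost surely under every prior.

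When cost is proportional to worst-case output, a single threshold separates suspension from work. This covers every model with two actions.

**Proposition 2.** *Let $L\ge0$, let the relationship be profitable, and suppose $h=\gamma m$ on $\mathcal A$. There is $W_b\in[0,W^*)$ such that optimal contracts suspend the agent on $(0,W_b)$ and make him work on $(W_b,W_{gp})$.*

### 4.2. The agent's rent

The principal leaves the agent a rent to keep him away from costly punishment. To measure how much suspension reduces this rent, define

$$
S=\min_{\lambda\ge0}\Big\{u^*(\lambda)+\max\{L,s(\lambda)\}\Big\},\qquad s(\lambda)=\max_a\{m(a)-\lambda h(a)\}.
$$

This is the dual expression for first-best profit under the lower envelope, when the agent gets zero utility and lotteries are allowed. Let $\chi=\inf\{y^2/h(a):(y,a)\in\Gamma,\ a\neq0\}>0$. Neither $S$ nor $\chi$ depends on $r$ or $\delta$.

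**Theorem 3.** *Suppose $S>L$, and let $r\to0$ with the other primitives fixed. Then*

$$
W^*\sim\frac{r\sigma^2}{2}\times
\begin{cases}
\chi\log(1/r),&\delta<S,\\[2pt]
\tfrac12\chi\log(1/r),&\delta=S,\\[2pt]
\displaystyle\int_0^\infty\frac{dp}{k(-p,S)},&\delta>S.
\end{cases}
$$

*In the last case the integral is finite and positive.*

The threshold has a simple interpretation. If the agent's fears come true, the principal is left with idle output of $\delta$. When $\delta>S$, this exceeds anything she can guarantee by employing him, so suspension becomes attractive early. When $\delta<S$, her value must fall substantially first, and the leading term of the rent is the Bayesian one.

## 5. Extension to a Positive Scrap Value

When $L>0$, keeping a suspended agent costs the principal the scrap value. Whether suspension pays can be read from the Bayesian value function alone.

**Theorem 4.** *Let $L>0$ and let the relationship be profitable. Then $F'(0+)<\infty$, and every optimal contract starting in $(0,W_{gp})$ fires the agent with positive probability. Compute $(\lambda,g)$ from $F^0$, and consider the condition*

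$$
k_s(\lambda,g)>k_w(\lambda,g)\quad\text{at some }W>0. \tag{5.1}
$$

*(a) If (5.1) fails, then $F^\delta=F^0$. If it holds, then $F^\delta>F^0$ on $(0,W^0_{gp})$, and every optimal contract starting there suspends the agent with positive probability.*

*(b) Condition (5.1) fails if $L\ge\delta$. It holds for all small $r$ if $L<\min\{\delta,S\}$.*

*(c) If $h=\gamma m$ and $p_0=(F^0)'(0+)$, then (5.1) is equivalent to*

$$
\gamma^2p_0^2\,\varphi(L)>\bar m(1+\gamma p_0)-L.
$$

Under Dumav's boundary condition, $L=\delta/2$. So whenever $\kappa(0)>0$ and $S>L$, a sufficiently patient principal does strictly better than in the lower-envelope model. In this case $g>\delta/2$ during employment, and Lemma 1 gives $\lambda Y=1$ in suspension. The principal is fully hedged, while the agent fears the upper envelope.

## 6. Concluding Remarks

Under our assumptions, shared ambiguity about what effort produces acts only through the lower envelope. Shared ambiguity about what happens without effort gives the principal a new punishment. In a profitable relationship without scrap value, this punishment replaces dismissal entirely.

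The mechanism requires that a suspended agent cannot destroy output. If sabotage forces $Y\ge0$, Lemma 3 shows that the principal earns at most $F^0$.

The optimal sensitivity changes sign discontinuously, as in Tanaka's equation, which is why we allow public randomization. We prove that contracts based only on output approach the optimum, but not that they attain it. We also do not treat heterogeneous drift sets or learning about a fixed unknown drift.

## APPENDICES

We use three standard results.

- **Backward equations.** In a filtration satisfying the usual conditions, a finite-horizon backward equation with Lipschitz driver and square-integrable data has a unique square-integrable solution $(W,Y,N)$, with $N$ orthogonal to the Brownian motion. The solution is Lipschitz in the terminal value in $L^2$ (El Karoui and Huang, 1997; Bouchard et al., 2018).
- **Itô's formula for concave functions.** If $f$ is concave and $C^1$, and $-f''(dx)\ge q(x)\,dx$ with $q\ge0$, then Itô's formula for a semimartingale $W$ holds with the continuous second-order term bounded above by $-\frac12\int q(W)\,d[W]^c$. This follows from the Meyer–Itô and occupation formulas (Protter, 2005, Section IV.7).
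- **Weak solutions.** A one-dimensional stochastic differential equation on an open interval has a weak solution up to its exit time if its coefficients are Borel and locally bounded, and its squared volatility is locally bounded away from zero (Karatzas and Shreve, 1991, Section 5.5).

The letters $C$ and $C'$ denote positive constants that may change from line to line.

## Proofs of the Results in Sections 2 and 3

### Proof of Proposition 1

Take a square-integrable solution of (2.1) on $[t,T]$. For any effort process and any admissible drift,

$$
\begin{aligned}
&\mathbb E_t^\mu\Big[\int_t^Tre^{-r(s-t)}\big(u(c_s)-h(a_s)\big)ds+e^{-r(T-t)}W_T\Big]\\
&\qquad=W_t+\mathbb E_t^\mu\int_t^Tre^{-r(s-t)}\big(\mu_sY_s-h(a_s)-H(Y_s)\big)ds.
\end{aligned}\tag{P.1}
$$

The martingale terms have zero mean because $N$ is orthogonal to $X$ and the Girsanov densities have all moments.

If $\mu_s$ minimizes $\mu Y_s$ over $\Theta(a_s)$, the last integrand is nonpositive. It is zero exactly when $a_s\in\mathcal A^*(Y_s)$. For such effort, the integrand is nonnegative under every drift. Hence $W_t$ is the agent's MaxMin value with terminal payoff $W_T$.

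Since $H$ is Lipschitz, (2.1) has a solution $W^T$ on $[0,T]$ with $W^T_T=0$. If $c\le\bar c$, the value interpretation gives $0\le W^T\le u(\bar c)$, and

$$
0\le W^{T'}_t-W^T_t\le u(\bar c)e^{-r(T-t)}\qquad(t\le T\le T').
$$

By $L^2$ stability, these solutions converge to a bounded solution on $[0,\infty)$. Letting $T\to\infty$ in (P.1) proves the remaining claims. In particular, $W_t=u(c_\tau)$ for $t\ge\tau$. ∎

### Proof of Lemma 1

If $y<0$, then $a=0$ and $b=\delta\min\{\lambda y,1\}$. This is nonpositive when $\lambda\ge0$. When $\lambda<0$, put $z=\lambda y>0$. The ratio in (3.1) becomes

$$
\lambda^2\,\frac{(\delta\min\{z,1\}-g)^+}{z^2}.
$$

Its supremum is $\lambda^2\varphi(g)$. For $0<g<\delta$, this is attained only at $z=\min\{2g/\delta,1\}$.

If $y>0$, then $b\le m(a)(1-\lambda y)+\lambda H(y)=m(a)-\lambda h(a)$, with equality when $\lambda y\le1$. The bound is zero for $y<\gamma$. If $\lambda y>1$, take $a'\in\mathcal A^*(1/\lambda)$. This action maximizes $m-\lambda h$, and $1/\lambda<y$. So replacing $(y,a)$ by $(1/\lambda,a')$ strictly increases any positive ratio, both in (3.1) and in $k_w$. Positive sensitivities therefore contribute exactly $k_w$.

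Finally, a positive $k_w$ is attained because $\Gamma$ is closed and the ratio vanishes as $y\to\infty$. ∎

### The dual equation

By Lemma 1, $k$ is lower semicontinuous, and it is nonincreasing in $g$. It vanishes for $\lambda\ge\Lambda:=1/\gamma$. It is locally Lipschitz off the half-line $\{\lambda\le0,\ g=0\}$, and on that half-line $k\ge k_w(0,0)>0$. Also,

$$
k_w(-p,g)\le\bar m/\gamma^2+p/\chi\qquad(p\ge0). \tag{P.2}
$$

The function $u^*$ is convex and $C^1$. Its derivative $u(c(\lambda))$ is strictly increasing where positive, and it tends to $\bar u$.

**Lemma 2.** *There is a convex nondecreasing $C^1$ function $G\ge L+u^*$ on $\mathbb R$, equal to $L+u^*$ on $[\Lambda,\infty)$, with the following properties. Write $g=G-u^*$, $k[\lambda]=k(\lambda,g(\lambda))$ and $O=\{g>L\}$.*

*(i) On the open set $\{k[\lambda]>0\}$, $G'$ is locally Lipschitz and $G''\le\rho/k[\lambda]$ almost everywhere.*

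*(ii) We have $k[\lambda]>0$ on the closure of each component of $O$. On $O$, $G$ is $C^2$ and $G''=\rho/k[\lambda]>0$.*

*(iii) We have $G(-\infty)=L$. The set $O$ has an unbounded component if and only if $L=0$, $\delta>0$ and $G(0)>0$. In that case, for all sufficiently negative $\lambda$, we have $k_s>k_w$, $G<\delta/2$, and*

$$
G(\lambda)=C|\lambda|^{-\beta},\qquad\text{where }\beta>0\text{ and }\beta(1+\beta)=4\rho/\delta^2.
$$

**Proof.**

**Step 1.** Truncation.

Let $\Psi_n=\min\{n,\rho/k\}$. This is bounded, and it is continuous and nondecreasing in $g$. Minimize the convex functional

$$
\int_{-n}^{\Lambda}\Big(\tfrac12G'(\lambda)^2+\int_L^{G(\lambda)-u^*(\lambda)}\Psi_n(\lambda,x)\,dx\Big)d\lambda
$$

over $H^1$ functions $G\ge L+u^*$ that equal $L+u^*$ at both endpoints. The direct method gives a minimizer $G_n$. Nonnegative variations give $G_n''\le\Psi_n(\lambda,G_n-u^*)$ in distributions, with equality where $G_n>L+u^*$.

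Thus $G_n$ is locally convex off the contact set. At a contact point, the tangent to $L+u^*$ supports $G_n$. A continuous function with a local supporting line at every point is convex, so $G_n$ is convex. The endpoint conditions give $0\le G_n'\le(u^*)'(\Lambda)$.

A subsequence converges locally uniformly to a convex nondecreasing function $G$. Extending it by $L+u^*$ beyond $\Lambda$ preserves convexity. Since $k$ is lower semicontinuous, the $G_n''$ are eventually uniformly bounded on compact subsets of $\{k[\lambda]>0\}$. The reverse Fatou lemma then gives (i).

**Step 2.** The truncation disappears.

On compact subsets of $O$, we have $G_n''=\Psi_n$ for large $n$. Fatou's lemma gives

$$
\int_O\frac{\rho}{k[\lambda]}\,d\lambda\le(u^*)'(\Lambda)<\infty.
$$

Suppose $k[\lambda_1]=0$ at a point in the closure of a component. Then $k[\lambda]\le C|\lambda-\lambda_1|$ nearby, by the Lipschitz property. This contradicts integrability. So $k[\lambda]>0$ on that closure, and bounded convergence gives (ii).

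By (i), $G$ is differentiable where $k[\lambda]>0$. Any other point lies in the closure of no component, so contact points accumulate at it from both sides. Both one-sided derivatives there equal $(u^*)'$. Hence $G\in C^1$.

**Step 3.** The left tail.

If no component is unbounded, contact points accumulate at $-\infty$. By monotonicity, $G=L$ on a half-line.

Now suppose a component is unbounded. If $G(-\infty)>0$ or $\delta=0$, then $k[\lambda]\le C\lambda^2$ for very negative $\lambda$. By (ii), $G'\ge C'/|\lambda|$ there, which is impossible because $G$ is bounded below. Hence $G(-\infty)=L=0$ and $\delta>0$. Also $G(0)>0$, by monotonicity.

By (P.2), $k_s=\lambda^2\delta^2/(4G)>k_w$ for very negative $\lambda$. There $\lambda^2G''=(4\rho/\delta^2)G$. The solutions of this equation that are bounded at $-\infty$ are the multiples of $|\lambda|^{-\beta}$.

Conversely, let $L=0$, $\delta>0$ and $G(0)>0$. Suppose $G$ has a largest zero $\lambda_1<0$. Then $G(\lambda_1)=G'(\lambda_1)=0$, and $G''\le\rho/k_s\le CG$ just to the right of $\lambda_1$. Gronwall's inequality gives $G=0$ there, a contradiction. So $(-\infty,0]\subset O$. ∎

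### Proof of Theorem 1

In this proof, $F$ denotes the candidate $F(W)=\inf_\lambda\{G(\lambda)-\lambda W\}$. We show that it is the principal's value. By construction, it depends on the drift sets only through $m$ and $\delta$.

**Step 1.** Properties of the candidate.

If $G$ is affine on an interval, that interval misses $O$. Then $u^*$ is affine there, so the slope is zero. Hence $G'$ is an increasing homeomorphism from $\{G'>0\}$ onto $(0,\bar u)$. Denote its inverse by $\lambda(W)$.

It follows that $F$ is continuous and strictly concave, with $F(0)=L$ and $F'=-\lambda(W)$. Moreover $F\ge R$, with strict inequality exactly on $G'(O)$. There Lemma 2(ii) gives (3.2).

Write $K(W)=k[\lambda(W)]$. If $\lambda\le0$ and $G'(\lambda)>0$, then $g(\lambda)>0$. So $K$ is finite and continuous on $(0,\bar u)$. Inverting the bound in Lemma 2(i) gives

$$
-F''(dW)\ge K(W)\,dW/\rho\quad\text{on }(0,\bar u). \tag{P.3}
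$$

For $a\in\mathcal A^*(y)$ and $\lambda=\lambda(W)$, define the slack

$$
\Delta(W;c,y,a)=G(\lambda)-\big(\lambda u(c)-c\big)-b(\lambda;y,a)+K(W)y^2.
$$

It is nonnegative by (3.1) when $y\neq0$. When $y=0$, we have $b=0$, so $\Delta\ge g\ge L$. Where $F>R$, the slack vanishes exactly when $c=c(\lambda)$ and $(y,a)$ attains (3.1).

**Step 2.** No contract earns more than $F$.

Take an incentive-compatible contract. Its wage is bounded, so for small $\varepsilon>0$ the process $W^\varepsilon=W+\varepsilon$ stays in a compact subset of $(0,\bar u)$. Let $\lambda_t=\lambda(W^\varepsilon_t)$, and let $\mu_t^\varepsilon$ attain the minimum in $b(\lambda_t;Y_t,a_t)$.

Apply Itô's formula under $P^{\mu^\varepsilon}$ to

$$
e^{-rt}F(W_t^\varepsilon)+\int_0^tre^{-rs}(\mu^\varepsilon_s-c_s)\,ds.
$$

By (2.1) and (P.3), its drift, apart from the terms due to $N$, is at most

$$
re^{-rt}\big(\varepsilon\lambda_t-\Delta(W^\varepsilon_t;c_t,Y_t,a_t)\big).
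$$

The process $\lambda_t$ is bounded above uniformly in $\varepsilon$. Also $R(W_\tau^\varepsilon)\ge L-c_\tau-C\varepsilon$. Taking expectations and letting the horizon grow gives, for every $T$,

$$
\Pi\le\mathbb E^0F(W_0+\varepsilon)+C\varepsilon-\mathbb E^{\mu^\varepsilon}D_T^\varepsilon, \tag{P.4}
$$

where

$$
\begin{aligned}
D_T^\varepsilon={}&\int_0^{T\wedge\tau}e^{-rt}\Big(r\Delta(W^\varepsilon_t;c_t,Y_t,a_t)\,dt+\frac{K(W_t^\varepsilon)}{2\rho}\,d[N]^c_t\Big)\\
&+\sum_{0<t\le T\wedge\tau}e^{-rt}\Big(F(W^\varepsilon_{t-})+F'(W^\varepsilon_{t-})(W_t-W_{t-})-F(W_t^\varepsilon)\Big)\\
&+\mathbf 1_{\{\tau\le T\}}\,e^{-r\tau}(F-R)(W_\tau^\varepsilon).
\end{aligned}
$$

Every term of $D_T^\varepsilon$ is nonnegative. Letting $\varepsilon\to0$ and applying Jensen's inequality gives $\Pi\le F(U)$.

**Step 3.** The bound is attained.

Where $F=R$, terminate at once. Otherwise, let $W_0$ lie in a component $J$ of $\{F>R\}$. On $J$, choose the wage $c(\lambda(W))$ and a Borel selection $(y(W),a(W))$ of maximizers of (3.1).

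The wage is at most $c(\Lambda)$. By Lemma 1, $|y|$ is locally bounded away from zero.

Both $y$ and $\lambda y$ are bounded on $J$. On a bounded range of $\lambda$, this follows from $Ky^2=b-g$, because $b$ is bounded above and $K$ is bounded away from zero by Lemma 2(ii). In the tail described in Lemma 2(iii), we have $0<\lambda y<1$.

Take a weak solution of (2.1) with these controls and $N=0$. Terminate when $W$ leaves $J$, with pension $u^{-1}(W_\tau)$. By Proposition 1, this contract is incentive compatible and delivers $W_0$.

We have $\Delta=0$ on $J$ and $F=R$ at its endpoints. Under any admissible drift, Itô's formula therefore gives the principal

$$
F(W_0)+\mathbb E^\mu\int_0^\tau re^{-rt}\Big(\mu_t(1-\lambda_tY_t)-\min_{\mu'\in\Theta(a_t)}\mu'(1-\lambda_tY_t)\Big)dt\ \ge\ F(W_0),
$$

where now $\lambda_t=\lambda(W_t)$. This proves (a) and the existence claim in (b).

**Step 4.** Contracts based only on output.

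Fix $\varepsilon>0$. Choose a compact interval $J'\subset J$ containing $W_0$, with $F-R\le\varepsilon$ at its endpoints. By uniform continuity, there is $\eta>0$ such that the controls selected at $w\in J'$ have slack at most $\varepsilon$ at all points of $J'$ within $\eta$ of $w$.

Hold the controls fixed until $W$ has moved by $\eta$, and then update them. Terminate on reaching an endpoint of $J'$ or at a fixed date $T$, whichever comes first. Between updates, (2.1) is a linear equation driven by $X$. Updates do not accumulate, because the coefficients are bounded. So the contract depends only on output. The computation in Step 3 gives

$$
\Pi\ge F(W_0)-2\varepsilon-Ce^{-rT},
$$

which completes (b).

**Step 5.** Necessity.

Suppose $\Pi=F(U)$. By strict concavity, $W_0$ is constant. By (P.4), $\mathbb E^{\mu^\varepsilon}D_T^\varepsilon\to0$. The Girsanov densities on $[0,T]$ and their reciprocals have moments bounded uniformly in $\mu$. Hence $D_T^\varepsilon\to0$ in $P^0$-probability, and almost surely along a subsequence.

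By Fatou's lemma, each term of $D_T^0$ vanishes when restricted to positive promises, or to $W_{t-}>0$ in the case of jumps. Strict concavity then excludes jumps. On $\mathcal C$ we have $K>0$ and $F>R$, so $N$ does not move, termination does not occur, and $\Delta=0$ almost everywhere. This is (c). ∎

### Comparison across drift sets

When $G^\delta(0)>L$, let $I^\delta$ be the component of $O$ that contains $0$.

**Lemma 3.**

*(i) The value $F^\delta$ is nondecreasing in $\delta$. Contracts with $Y\ge0$ earn at most $F^0$. If (5.1) fails, then $F^\delta=F^0$. This is the case whenever the relationship is not profitable.*

*(ii) If the relationship is profitable, then $G'$ maps $I^\delta$ onto an interval $(0,W_{gp}^\delta)$ containing $W^*=G'(0)$. For $\delta'>\delta$, either $G^{\delta'}=G^\delta$ on $I^\delta$, or $F^{\delta'}>F^\delta$ on $(0,W^\delta_{gp})$.*

**Proof.** (i) Step 2 above applies to the candidate built for any width, provided its slack is nonnegative for the controls in use. By Lemma 1, this holds in three cases: the candidate has a larger width than the model; the candidate is $F^0$ and $Y\ge0$; or the candidate is $F^0$ and (5.1) fails. If $\max F^0=L$, then $\lambda(W)>0$ for all $W>0$. So $k_s=0$ along $F^0$, and (5.1) fails.

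(ii) We have $G^\delta(0)=\max F^\delta>L$. Since $G^\delta$ is nondecreasing, it equals $L$ to the left of $I^\delta$. Its slope therefore tends to zero at the left end of $I^\delta$, whether that end is finite or not. This proves the first claim.

Let $E=G^{\delta'}-G^\delta$, which is nonnegative by (i). At a zero of $E$ in $I^\delta$, also $E'=0$. Near that point both functions satisfy Lemma 2(ii), and $k^{\delta'}\ge k^\delta$. Hence

$$
E''\le\frac{\rho}{k^\delta(\lambda,g^\delta+E)}-\frac{\rho}{k^\delta(\lambda,g^\delta)}\le CE.
$$

By Gronwall's inequality, $E$ vanishes nearby. So on $I^\delta$, either $E\equiv0$ or $E>0$.

Suppose $E>0$, and take $W\in(0,W_{gp}^\delta)$. Let $\lambda'$ attain the infimum defining $F^{\delta'}(W)$. Then

$$
F^{\delta'}(W)\ge G^\delta(\lambda')-\lambda'W\ge F^\delta(W).
$$

If the second inequality is an equality, then $\lambda'\in I^\delta$, and the first is strict. ∎

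## Proofs of the Results in Sections 4 and 5

We use the following *exit observation*. Suppose a continuous Itô process starts inside a bounded interval. Suppose also that on this interval its drift is bounded, and its squared volatility is bounded above and away from zero. Then it exits in finite time, and it exits at the lower end with positive probability. Both claims follow by optional stopping applied to $e^{-nW_t}$, whose drift is bounded below by a positive constant when $n$ is large.

### Proof of Theorem 2

(a) When $\delta=0$, every maximizer in Lemma 1 is of the work kind. Theorem 1(c) then gives the common worst case and $Y\ge\gamma$. The controls are bounded, as shown in Step 3 of the proof of Theorem 1. The exit observation on $(0,W_{gp})$ shows that the agent is fired with positive probability.

(b) Let $(0,W_1)$ be the image under $G'$ of a half-line on which the tail description in Lemma 2(iii) holds. There

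$$
W=\beta G/|\lambda|,\qquad F=G-\lambda W=(1+\beta)G.
$$

So $F$ is proportional to $W^{\beta/(1+\beta)}$. Solving $\beta(1+\beta)=2r\sigma^2/\delta^2$ gives $\beta/(1+\beta)=\alpha$.

By Lemma 1 and Theorem 1(c), every optimal contract uses, on $(0,W_1)$,

$$
c=0,\qquad a=0,\qquad Y=\frac{2G}{\delta\lambda}=-\frac{2W}{\delta\beta}.
$$

Thus $Y<0$ and $1-\lambda Y=1-2G/\delta>0$, which identifies both worst cases. Since $H(Y)=\delta Y$, equation (2.1) becomes

$$
\frac{dW_t}{W_t}=r\Big(1+\frac2\beta\Big)dt-\frac{2r}{\delta\beta}\,dX_t.
$$

The Itô correction for $\log W$ is $2r^2\sigma^2/(\delta\beta)^2=r(1+\beta)/\beta$. Therefore

$$
d\log W_t=-\frac{2r}{\delta\beta}\Big(dX_t-\frac\delta2\,dt\Big),\qquad \frac{2r}{\delta\beta}=\frac{\delta}{(1-\alpha)\sigma^2}.
$$

This proves (4.1).

The promise is continuous while positive, so it could reach zero only at the end of a time interval spent in $(0,W_1)$. Formula (4.1) rules this out. The exit observation on $(w,W_{gp})$, with $0<w<\min\{W_0,W_1\}$, shows that $(0,W_1)$ is entered with positive probability.

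(c) By Lemma 3(ii), it suffices to show that $G^{\delta'}$ and $G^\delta$ do not coincide on $I^\delta$. If $\delta=0$, then $I^0$ has a finite left endpoint, at which $G^0=0<G^{\delta'}$. If $\delta>0$, the two functions have different tail exponents $\beta$. ∎

### Proof of Proposition 2

When $h=\gamma m$, every action belongs to $\mathcal A^*(\gamma)$. For $-p\in I^\delta$ with $p\ge0$, we thus have $k_w=n(p)^+/\gamma^2$, where

$$
n(p)=\bar m(1+\gamma p)-G(-p).
$$

The function $n$ is increasing and concave. Also $n(0)>0$, because $k[0]>0$. Hence $n(p)/p^2$ is positive and strictly decreasing. Since $\varphi(G(-p))$ is nondecreasing in $p$, the ratio

$$
\frac{k_s}{k_w}=\frac{\gamma^2p^2\varphi(G(-p))}{n(p)} \tag{P.5}
$$

is nondecreasing, and strictly increasing where positive. It tends to zero as $p\to0$, so it crosses one at most once. Finally, $p=F'(W)$ decreases in $W$, and $k_s=0$ for $W\ge W^*$. The claim follows from Theorem 1(c). ∎

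### Proof of Theorem 3

Put $w(p)=G'(-p)$, so that $W^*=w(0)$, and put $\ell=\log(1/\rho)$. Constants in this proof do not depend on $r$.

**Step 1.** We show that $G(0)\le S$ and $W^*\le(\chi+o(1))\rho\ell$.

For $\lambda\ge0$ in $O$, the inequality $k[\lambda]>0$ implies $g<s(\lambda)$. So $G\le u^*+\max\{L,s\}$ on $[0,\infty)$, and monotonicity gives $G(0)\le S$.

Taking $\lambda=0$ in the definition of $S$ shows that $S>L$ forces $L<\bar m$. For small $\lambda>0$, we have $s(\lambda)\le\bar m(1-\gamma\lambda)$ and $u^*(\lambda)=o(\lambda)$. Hence $S<\bar m$. Along $\Gamma$, $m(a)\to\bar m$ as $y\to\infty$, so we can fix $(y_0,a_0)\in\Gamma$ with $m(a_0)>S$.

It follows that $k_w(-p,S)>0$ for $p\ge0$. By (P.2) and the definition of $\chi$, $k_w(-p,S)/p\to1/\chi$ as $p\to\infty$. Lemma 2(i) now gives, as $\bar p\to\infty$,

$$
W^*\le w(\bar p)+\rho\int_0^{\bar p}\frac{dp}{k_w(-p,S)}=w(\bar p)+(\chi+o(1))\rho\log\bar p. \tag{P.6}
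$$

By convexity, $w(\bar p)\le S/\bar p$. Take $\bar p=1/\rho$.

**Step 2.** We show that $\varepsilon:=S-G(0)=O(\sqrt\rho)$.

Suppose $\varepsilon>0$. Since $G(\Lambda)=L+u^*(\Lambda)\ge S$, there is a first point $\lambda_1\in(0,\Lambda)$ with $G(\lambda_1)=S-\varepsilon/2$. On $[0,\lambda_1]$ we have

$$
L\le g\le\max\{L,s\}-\varepsilon/2,
$$

so $s-g\ge\varepsilon/2$.

This implies $k[\lambda]\ge\varepsilon/C$ on $[0,\lambda_1]$. To see it, use the pair $(y_0,a_0)$ when $\lambda$ is below a fixed small number, and use $y=1/\lambda$ otherwise. Integrating Lemma 2(i) twice gives

$$
\varepsilon/2\le\Lambda W^*+C\rho/\varepsilon.
$$

With Step 1, this proves the claim. By convexity, we also obtain

$$
0\le S-G(-p)\le C\big(\sqrt\rho+p\rho\ell\big)\qquad(p\ge0). \tag{P.7}
$$

**Step 3.** The case $\delta>S$.

Fix $p>0$. By (P.7), $G(-p)\to S>L$, so $-p\in O$ for small $r$. Hence $G''(-p)/\rho\to1/k(-p,S)$. By Lemma 2(i), this limit also dominates $G''(-p)/\rho$. It is integrable, because

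$$
k(-p,S)\ge\max\{k_w(0,S),\,p^2\varphi(S)\}
$$

and both $k_w(0,S)$ and $\varphi(S)$ are positive. Apply dominated convergence to $W^*=\int_0^\infty G''(-p)\,dp$.

**Step 4.** The case $\delta<S$.

Take $\bar p=1/(\rho\ell^2)$. By (P.7), $G>\max\{L,\delta\}$ on $[-\bar p,0]$ for small $r$. So this interval lies in $O$, and $k=k_w$ on it. By (P.2),

$$
W^*\ge\rho\int_0^{\bar p}\frac{dp}{\bar m/\gamma^2+p/\chi}=(\chi+o(1))\rho\log\bar p. \tag{P.8}
$$

Since $\log\bar p\sim\ell$, this matches Step 1.

**Step 5.** The case $\delta=S$.

For the lower bound, take $\bar p=1/(\sqrt\rho\,\ell)$. By (P.7), $\delta-G(-p)\le C\sqrt\rho$ for $p\le\bar p$. Thus, for small $r$, we have $[-\bar p,0]\subset O$ and

$$
k_s=p^2\big(\delta-G(-p)\big)\le Cp/\ell\le p/\chi.
$$

So (P.8) holds again, now with $\log\bar p\sim\ell/2$.

For the upper bound, convexity and $G(0)\le\delta$ give

$$
p\,w(p)\le\delta-G(-p)\le\varphi(G(-p)).
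$$

Hence $k[-p]\ge p^3w(p)$, and Lemma 2(i) gives $-(w^2)'\le2\rho/p^3$. Since $w(\infty)=0$, we get $w(p)\le\sqrt\rho/p$. Now (P.6) with $\bar p=\rho^{-1/2}$ gives $W^*\le\rho+(\chi/2+o(1))\rho\ell$. ∎

### Proof of Theorem 4

By Lemma 2(iii), $I^\delta$ is bounded, so $F'(0+)<\infty$. Since $g>L>0$ on $I^\delta$, Lemma 1 shows that $|Y|$ is bounded away from zero on $(0,W_{gp})$. The exit observation then gives firing with positive probability.

(a) If (5.1) fails, apply Lemma 3(i). If it holds, it does so at some $\lambda<0$ in $I^0$. Equality of $G^\delta$ and $G^0$ on $I^0$ would force $k^\delta=k^0$ there, by Lemma 2(ii). This contradicts (5.1), so Lemma 3(ii) gives the strict inequality. By Lemma 3(i), a contract that earns more than $F^0$ has $Y<0$ on a set of positive measure.

(b) If $L\ge\delta$, then $g\ge\delta$ along $F^0$, so $k_s=0$.

Suppose $L<\min\{\delta,S\}$. Steps 1 and 2 of the previous proof, applied to $G^0$, give $G^0(0)\to S$ and $(G^0)'(0)\to0$. The left endpoint of $I^0$ is $-p_0$, where $p_0=(F^0)'(0+)$. By convexity, $G^0(0)-L\le p_0\,(G^0)'(0)$, so $p_0\to\infty$.

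Since $\varphi(L)>0$, (P.2) gives $k_s(-p_0,L)>k_w(-p_0,L)$ for small $r$. By continuity, (5.1) holds at small $W>0$.

(c) The argument for (P.5) applies with $G^0$ in place of $G$. So along $F^0$, the supremum of $k_s/k_w$ is its limit as $p\uparrow p_0$. That limit is

$$
\frac{\gamma^2p_0^2\,\varphi(L)}{\bar m(1+\gamma p_0)-L},
$$

and (5.1) holds exactly when it exceeds one. ∎
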